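# The Exact Cost per Hop of Channel Estimation for Multi-Hop IRS-assisted MIMO Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing error bounds for a cascade of $D$ intelligent reflecting surfaces (IRSs) grow almost linearly with $D$, but they cover only the reflection configurations used in training. This paper determines the minimax error averaged over all configurations. With $N$ elements per surface and $K=N^2e^{\kappa D}$ training blocks, this error equals the parametric rate multiplied by $\exp(DE_N(\kappa)+O(\sqrt{D\log D}))$. The exponent $E_N$ has sphere-packing form, and the remainder is uniform in $N$, $K$ and the numbers of antennas. For every $N\ge2$, a subexponential number of blocks costs exactly a factor of two, or 3 dB, per hop. The exponent vanishes only when the number of blocks grows by a factor per hop that increases from $1.359$ at $N=2$ to $1.526$ as $N\to\infty$. Random phases with constrained least squares attain the exponent, and neither amplitude control nor feedback improves it. We also find the exact exponent for line-of-sight cascades, whose cost on large surfaces is 2.5 dB per hop.

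## I. Introduction

When no single reflection connects a user terminal to a base station, a chain of IRSs can route the signal around the obstacles [2], [3]. Passive surfaces cannot measure their own links. All channel knowledge must therefore come from end-to-end pilots, sent under a limited number of reflection configurations.

Estimators and identifiability conditions are available for one and two surfaces [4], [5]. For any number $D$ of surfaces, Qin and Zhu [1] cast the problem as a tensor train (TT) regression. Suppose there are $K$ blocks of $T$ time slots, noise variance $\gamma^2$, and $p$ unknown channel entries. They bound the squared error of constrained least squares, averaged over the blocks, by $O(\gamma^2p\log D/(KT))$.

That bound concerns the $K$ trained configurations. As noted in [1], the estimated tensor is a sample of a larger TT tensor, in which each surface has its own configuration index. Training reveals only the diagonal of the larger tensor, whereas a receiver that selects new phases needs the other entries too. This leads to the following question.

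> **Question:** How accurately can the whole multi-hop channel tensor be recovered from $K$ training configurations, and what does each additional hop cost under the best training design?

### A. Our contribution

Let $R$ be the minimax squared error averaged over all configurations and optimized over training designs. For $D\ge3$ and $K\ge C_0DN^2\log D$, we prove
$$
\frac{e^{DE_N(\kappa)}}{8(D+1)}\ \le\ \frac{R}{\gamma^2p/(KT)}\ \le\ e^{DE_N(\kappa)+C\sqrt{D\log D}},
\qquad \kappa=\frac1D\log\frac{K}{N^2},
\tag{1}
$$
where $C_0$ and $C$ are universal constants and $E_N$ is given in (5).

We first establish a one-sided restricted isometry property (RIP) with the optimal exponent. It yields the upper bound, which we match with a lower bound valid for every design. We then evaluate the exponent, obtaining closed-form expressions for $N=2$, for $N\to\infty$, and for every $N$ when $\kappa$ is small. Finally, we treat line-of-sight cascades and training with feedback.

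### B. Notations

We write $[K]=\{1,\dots,K\}$. The symbols $\top$, $\mathrm H$ and $\|\cdot\|_F$ denote the transpose, the conjugate transpose and the Frobenius norm. The all-ones vector is $\mathbf 1$, and $e_1$ is the first coordinate vector. Logarithms are natural, and $\gamma_{\rm E}=0.5772\ldots$ is Euler's constant. A vector has *uniform phases* if its entries are independent and uniform on the unit circle. The letters $c,C$ denote positive universal constants that may change between lines. Throughout, $N\ge2$ and $D\ge3$.

## II. Multi-Hop IRS-Assisted MIMO System

### A. Model formulation

We use the multi-hop model of [1], with $N$ elements per surface, $N_t$ transmit antennas and $N_r$ receive antennas. (In the notation of [1], $N_t=UM$ and $N_r=LP$.) A configuration is a tuple $\mathbf s=(s_1,\dots,s_D)$ with $s_d\in\mathbb C^N$ and $|s_d(n)|\le1$. This allows phase shifts, on/off states and attenuation. The end-to-end channel is
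$$
F(\mathbf s)=B_D\operatorname{diag}(s_D)B_{D-1}\cdots B_1\operatorname{diag}(s_1)B_0,
\tag{2}
$$
with unknown $B_0\in\mathbb C^{N\times N_t}$, $B_D\in\mathbb C^{N_r\times N}$ and $B_1,\dots,B_{D-1}\in\mathbb C^{N\times N}$. Let $\mathbb B$ be the set of all maps (2), and put $p=N(N_r+N_t)+(D-1)N^2$.

In block $k\in[K]$ the receiver observes $Y(k)=F(\mathbf s(k))X+W(k)$. The pilot matrix $X\in\mathbb C^{N_t\times T}$ satisfies $XX^{\mathrm H}=T\mathbf I$, and the noise entries are independent $\mathcal{CN}(0,\gamma^2)$. The matrices $Z(k)=Y(k)X^{\mathrm H}/T$ are a sufficient statistic. Each equals $F(\mathbf s(k))$ plus independent $\mathcal{CN}(0,\sigma^2)$ entries, where $\sigma^2=\gamma^2/T$.

We measure errors in the norm
$$
\|F\|^2=\mathbb E\|F(\mathbf s)\|_F^2,\qquad \mathbf s\text{ with uniform phases}.
\tag{3}
$$
The monomials $s_1(n_1)\cdots s_D(n_D)$ are orthonormal, so (3) is the total power of all propagation paths. If each surface uses an orthogonal codebook, meaning $\sum_ks_d(k)s_d(k)^{\mathrm H}=K\mathbf I$, then (3) is also $K^{-D}$ times the squared Frobenius norm of the full TT tensor of [1].

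The minimax error and the parametric rate are
$$
R=\inf_{\mathbf s(1),\dots,\mathbf s(K)}\ \inf_{\widehat F}\ \sup_{F\in\mathbb B}\ \mathbb E\|\widehat F-F\|^2,
\qquad R_0=\frac{\gamma^2p}{KT}.
\tag{4}
$$
The error in (4) is absolute and $\mathbb B$ is closed under scaling. Hence the ratio $R/R_0$ is a cost of training, separate from path loss.

### B. The error exponent

For a unit vector $a\in\mathbb C^N$ and $s\in\mathbb C^N$ with uniform phases, let $\Lambda_a(q)=\log\mathbb E|a^\top s|^{2q}$. For $\kappa\ge0$ define
$$
E_a(\kappa)=\sup_{0<q\le1}\frac{-\Lambda_a(q)-(1-q)\kappa}{q},\qquad
E_N(\kappa)=\sup_aE_a(\kappa),\qquad
h_N=\max_a\Lambda_a'(1).
\tag{5}
$$
This has the form of the sphere-packing exponent of channel coding [11], with $\kappa$ in the role of the rate. Let $E_{\rm two}$ and $E_{\rm G}$ be given by the first formula in (5), with $\Lambda_a$ replaced by
$$
\Lambda_{\rm two}(q)=\log\frac{\Gamma(1+2q)}{2^q\,\Gamma(1+q)^2},\qquad
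\Lambda_{\rm G}(q)=\log\Gamma(1+q).
\tag{6}
$$
The first corresponds to two elements of equal gain, and the second to a Gaussian limit.

**Proposition 1** (Shape of the exponent).

1. We have $E_{\rm two}=E_2\le E_N\le\max\{E_{\rm two},E_{\rm G}\}$. As $N\to\infty$, $E_N$ increases to the right-hand side, and $E_a\to E_{\rm G}$ for $a=\mathbf 1/\sqrt N$.
2. There is a universal $\kappa_c>0$ such that $E_N=E_{\rm two}$ on $[0,\kappa_c]$ for every $N$. In particular, $E_N(0)=\log2$.
3. $E_N(\kappa)>0$ if and only if $\kappa<h_N$. Moreover, $h_2=1-\log2$ and $h_N\uparrow1-\gamma_{\rm E}$.
4. $|E_a(\kappa)-E_a(\kappa')|\le C|\sqrt\kappa-\sqrt{\kappa'}|$, and the same holds for $E_N$.

The proof, in Appendix A, uses the sharp Khintchine inequality for uniform phases [12], [13].

### C. Optimal error analysis

In this subsection $\kappa=D^{-1}\log(K/N^2)$. The RIP in [1] is a property of the pilot matrix. To reach untrained configurations, we need an analogous property of the configurations themselves.

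**Theorem 1** (One-sided RIP). *Let $K\ge C_0DN^2\log D$, and draw $\mathbf s(1),\dots,\mathbf s(K)$ independently with uniform phases. With probability at least $1-e^{-DN^2}$, all $F,F'\in\mathbb B$ satisfy*
$$
\frac1K\sum_{k=1}^K\|F(\mathbf s(k))-F'(\mathbf s(k))\|_F^2\ \ge\ e^{-DE_N(\kappa)-C\sqrt{D\log D}}\,\|F-F'\|^2.
\tag{7}
$$
*If $K\ge N^2e^{h_ND+C\sqrt D}$, the same holds with the exponential factor replaced by $1/4$.*

The proof is given in Appendix B.

The condition on $K$ is necessary up to a factor $O(\log D)$. To see this, fill $B_0$, $B_D$, and the first row and column of each inner matrix with ones. The other $(D-1)(N-1)^2$ entries are then path gains, while each block yields only one distinct complex number. If $K<(D-1)(N-1)^2$, two different channels have identical samples, and scaling them shows that $R=\infty$.

We next consider constrained least squares. To avoid assuming that a minimizer exists, let $\widehat F\in\mathbb B$ be any measurable choice for which $\sum_k\|Z(k)-\widehat F(\mathbf s(k))\|_F^2$ is within $\sigma^2$ of its infimum over $\mathbb B$.

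**Theorem 2** (Upper bound). *For every design satisfying (7),*
$$
\sup_{F\in\mathbb B}\mathbb E\|\widehat F-F\|^2\le R_0\,e^{DE_N(\kappa)+C\sqrt{D\log D}}.
$$
*If (7) holds with the factor $1/4$, the bound is $CR_0\log D$.*

The proof is given in Appendix C. The next result shows that no design or estimator has a smaller exponent.

**Theorem 3** (Minimax lower bound). *For every design with $K\ge N^2$ and every estimator,*
$$
\sup_{F\in\mathbb B}\mathbb E\|\widehat F-F\|^2\ \ge\ \frac{\gamma^2N\max\{N,N_r,N_t\}}{8KT}\,e^{DE_N(\kappa)}.
$$
*The bound remains valid if all the matrices $B_d$ are required to have full rank.*

The proof is given in Appendix D. Since $p\le(D+1)N\max\{N,N_r,N_t\}$, Theorems 1–3 establish (1). We record three special cases.

(i) *Few blocks.* If $\log(K/N^2)=o(D)$, then $R=R_0\,2^{D+o(D)}$. The pilot energy must double with each hop, whatever the surface size and the numbers of antennas.

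(ii) *Many blocks.* The rate $R_0\log D$ of [1] extends to all configurations once $K\ge N^2e^{h_ND+C\sqrt D}$. It fails by an exponential factor for any fixed $\kappa<h_N$. Although there are $N^D$ paths per antenna pair, the critical growth factor $e^{h_N}$ is always below $1.527$.

(iii) *Fixed depth.* For fixed $D$, order $N^2$ blocks are necessary and sufficient for $R$ to be within a constant factor of $R_0$.

### D. Comparison with prior work

Each entry of (2) is a measurement of a tensor by the Kronecker product $s_1\otimes\cdots\otimes s_D$. Such measurements are known to deteriorate exponentially with the order [6], and they can fail the tensor RIP [10]. Their subspace embedding dimension is studied in [9].

The closest results that we know are [7] and [8]. Meyer, Swartworth and Woodruff [7] obtain exponential query lower bounds from the near-orthogonality of random product vectors. The same effect drives our lower bounds. Camaño, Epperly, Meyer and Tropp [8] prove one-sided embeddings whose size is governed by the $D$-th power of a fourth-moment constant. For uniform phases this constant is $2-1/N$. These works do not determine the noise amplification as a function of the number of measurements.

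**Table I. Comparison of guarantees.**

| Work | Quantity controlled | Number of configurations | Conclusion |
|---|---|---|---|
| [1] | Error at trained configurations | Any | $O(R_0\log D)$ |
| Fourth-moment method [8] | Norms on a fixed subspace | Order $(2-1/N)^D$ per dimension | Constant lower isometry |
| This paper | Error over all configurations | Any $K\ge C_0DN^2\log D$ | $R_0e^{DE_N(\kappa)+o(D)}$, upper and lower bounds |

Several ideas in the proofs come from elsewhere. For a single product channel, the received energy is a partition function of the kind studied in the random energy model [14], [15], where exponents of the form (5) are classical. The entropy threshold $h_N$ parallels the sample size of importance sampling [16]. Uniformity over channels follows the small-ball method [17]. The main additional step is Lemma 2. It shows that, to exponential order, no multilinear form is harder to observe than the worst product form, at any value of $\kappa$.

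## III. Generalization to Line-of-Sight Cascades and Feedback

### A. Line-of-sight cascades

Multi-hop routes are often built from line-of-sight links, whose channel matrices have rank one [3]. Fix a unit vector $a$ of element gains. Let $\mathbb B_a\subset\mathbb B$ consist of the channels
$$
F(\mathbf s)=xy^\top\prod_{d=1}^Du_d^\top s_d,\qquad |u_d(n)|=|a(n)|,
$$
where $x\in\mathbb C^{N_r}$, $y\in\mathbb C^{N_t}$ and the phases of the $u_d$ are unknown. No array geometry is assumed. Define $R_a$ by (4), with $\mathbb B_a$ in place of $\mathbb B$.

**Theorem 4** (Upper bound for line-of-sight cascades). *If $K\ge C_0DN^2\log D$ and $\kappa=D^{-1}\log(K/N^2)$, then*
$$
R_a\le R_0\,e^{DE_a(\kappa)+C\sqrt{D\log D}}.
$$

The proof is given in Appendix E.

### B. Training with feedback

Now let $\mathbf s(k)$ depend on $Z(1),\dots,Z(k-1)$ and on independent randomness. Denote the resulting minimax errors by $R^{\rm fb}\le R$ and $R_a^{\rm fb}\le R_a$.

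**Theorem 5** (Minimax lower bound with feedback). *For every unit vector $a$ and every $K\ge1$,*
$$
R^{\rm fb}\ \ge\ R_a^{\rm fb}\ \ge\ \frac{c\gamma^2}{KT}\,e^{DE_a(\tilde\kappa)},\qquad \tilde\kappa=\frac{\log(2K)}D.
$$

The proof is given in Appendix F. Combining it with the upper bounds and Proposition 1(4) gives the following limits.

**Corollary 1.** *Fix $N$, $N_r$ and $N_t$. Let $D\to\infty$ with $K\ge C_0DN^2\log D$ and $D^{-1}\log K\to\kappa$. Then*
$$
\lim\frac1D\log\frac R{R_0}=\lim\frac1D\log\frac{R^{\rm fb}}{R_0}=E_N(\kappa),\qquad
\lim\frac1D\log\frac{R_a}{R_0}=\lim\frac1D\log\frac{R_a^{\rm fb}}{R_0}=E_a(\kappa).
$$

Feedback does not change the exponent because the surfaces cannot be steered toward a channel that has not yet been detected.

## IV. Numerical Values

Table II lists the cost per hop in decibels, $10\log_{10}e^{E(\kappa)}$. The entries are evaluations of (5) and (6), not simulations.

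**Table II. Cost per hop in dB.**

| $\kappa$ | 0 | 0.02 | 0.1 | 0.2 | 0.3 | $\ge0.423$ |
|---|---|---|---|---|---|---|
| All channels, $N=2$ | 3.01 | 1.65 | 0.54 | 0.11 | $<0.01$ | 0 |
| All channels, $N\to\infty$ | 3.01 | 1.65 | 0.65 | 0.24 | 0.06 | 0 |
| Line of sight, equal gains, $N\to\infty$ | 2.51 | 1.52 | 0.65 | 0.24 | 0.06 | 0 |

Numerically, $E_{\rm two}$ and $E_{\rm G}$ cross at $\kappa\approx0.045$. On large surfaces, the hardest channel changes there. Below this value it uses two elements of each surface, and above it the gain is spread over all elements.

## V. Conclusion

We have determined the exact exponential cost of estimating a multi-hop IRS channel beyond its training configurations. The cost is 3 dB per hop for subexponentially many blocks, and it decreases to zero along the curve $E_N(\kappa)$. Three questions remain open.

- Our results are minimax. The exponent for a typical Rayleigh cascade may be much smaller.
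- The upper bounds require a global least-squares solution. We do not give an efficient algorithm that attains them.
- The constants in the remainder of (1) are not optimized. Accurate predictions for three or four hops would require a finer analysis.

## Appendix A: One-Hop Estimates and Proof of Proposition 1

**Lemma 1.** *Let $\rho\in\mathbb C^{N\times N}$ be positive semidefinite with unit trace, and let $s$ have uniform phases. Put $\xi=s^{\mathrm H}\rho s$ and $\Psi(q)=\log\mathbb E\xi^q$. For $q\in[0,1]$ put $\ell=\xi^qe^{-\Psi(q)}$. Then, for a universal constant $v$:*

(a) *$\mathbb E\xi=1$, $\mathbb E\xi^2\le2$, and $\mathbb P(\xi\le\epsilon)\le C\epsilon^{1/4}$;*

(b) *$\Psi(q)\ge\min_a\Lambda_a(q)\ge-(1-q)\log2$, and $\Psi'(1)\le h_N$;*

(c) *$\mathbb E\ell^2\le8$, and $\Psi''(q)\le\mathbb E[\ell\log^2\xi]\le v$.*

*Proof.* By the spectral theorem, $\xi$ is a convex combination of variables $|a^\top s|^2$ with $\|a\|_2=1$. Each has mean one and second moment $2-\sum_n|a(n)|^4$. This gives the moment bounds in (a).

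The Bessel function $J_0$ satisfies $|J_0(u)|\le(1+cu^2)^{-1/4}$. This follows from its expansion at zero, the bound $|J_0(u)|<1$ for $u\ne0$, and its $O(|u|^{-1/2})$ decay. With $g$ standard Gaussian in $\mathbb R^2$, we get
$$
\mathbb Ee^{-\lambda|a^\top s|^2}=\mathbb E\prod_nJ_0\big(\sqrt{2\lambda}\,|a(n)|\,\|g\|_2\big)
\le\mathbb E\big(1+2c\lambda\|g\|_2^2\big)^{-1/4}\le C\lambda^{-1/4}.
$$
By convexity the same bound holds for $\mathbb Ee^{-\lambda\xi}$. Taking $\lambda=1/\epsilon$ completes (a).

Concavity of $x^q$ gives the first inequality in (b), and convexity of $x\log x$ gives the last. Hölder's inequality gives $1=(\mathbb E\xi)^{2-q}\le\mathbb E\xi^q\,(\mathbb E\xi^2)^{1-q}$, which proves the middle one.

Consequently, $\mathbb E\ell^2\le4\,\mathbb E\xi^{2q}\le8$. Part (a) implies $\mathbb E\log^4\xi\le C$. Since $\Psi''(q)$ is the variance of $\log\xi$ under the density $\ell$, Cauchy–Schwarz proves (c). ∎

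*Proof of Proposition 1.* We use the sharp Khintchine inequality for uniform phases: for every $N$, every unit $a\in\mathbb C^N$ and $0<q\le1$,
$$
\Lambda_a(q)\ge\min\{\Lambda_{\rm two}(q),\Lambda_{\rm G}(q)\}.
\tag{8}
$$
See [12] for $q<1/2$ and [13] for $q\ge1/2$.

*Part 1.* The upper bound is (8). Padding $a$ with zeros shows that $E_N$ is nondecreasing in $N$.

For $N=2$, we have $|a^\top s|^2=1+r\cos\theta$ with $\theta$ uniform and $r=2|a(1)a(2)|\le1$. Its $q$-th moment is concave and even in $r$. It is therefore smallest at $r=1$, where it equals $e^{\Lambda_{\rm two}(q)}$.

For $a=\mathbf 1/\sqrt N$, the central limit theorem and the uniform integrability supplied by Lemma 1(a) give $\Lambda_a'\to\Lambda_{\rm G}'$ on $[0,1]$. The convergence is uniform because $0\le\Lambda_a''\le v$. Thus $\Lambda_a(q)/q$ converges uniformly, and $E_a\to E_{\rm G}$. The limit of $E_N$ follows.

*Part 4.* Convexity of $\Lambda_a$ gives $E_a(0)=-\Lambda_a'(0)\le\sqrt v$. For $0<\kappa\le1$, insert $q=\sqrt\kappa$ in (5) and use $\Lambda_a(q)\le q\Lambda_a'(0)+vq^2/2$. This yields
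$$
E_a(0)-E_a(\kappa)\le C\sqrt\kappa.
$$
The same holds for $\kappa>1$ because $E_a\ge0$. The function $E_a$ is convex and nonincreasing, so its slope at $\kappa$ has modulus at most $C/\sqrt\kappa$. Integrating proves the claim for $E_a$, and taking suprema proves it for $E_N$.

*Part 2.* We have $E_{\rm two}(0)=\log2>\gamma_{\rm E}=E_{\rm G}(0)\ge E_{\rm G}(\kappa)$. Now apply Part 1 and the continuity of $E_{\rm two}$.

*Part 3.* Since $\Lambda_a$ is convex and $\Lambda_a(1)=0$, we have $E_a(\kappa)=0$ exactly when $\kappa\ge\Lambda_a'(1)$. The values $\Lambda_{\rm two}'(1)=1-\log2$ and $\Lambda_{\rm G}'(1)=1-\gamma_{\rm E}$, together with Part 1, give the remaining claims. ∎

## Appendix B: Proof of Theorem 1

We first treat a single multilinear form.

**Lemma 2.** *Let $f(s_1,\dots,s_D)$ be a scalar multilinear form with $\|f\|=1$, and let $0\le\kappa\le1$. Then $\mathbb E\min\{|f|^2/t,1\}\ge\mu$, where*
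$$
t=e^{D\kappa-DE_N(\kappa)-C\sqrt D},\qquad \mu=c\,e^{-D\kappa-C\sqrt{D\kappa\log D}}.
\tag{9}
$$
*The same inequality holds with $t=e^{h_ND+2\sqrt{vD}}$ and $\mu=1/(2t)$.*

*Proof.* Let $M_d=\mathbb E[|f|^2\mid s_1,\dots,s_d]$, so that $M_0=1$ and $M_D=|f|^2$. Each $M_d$ is a nonzero nonnegative trigonometric polynomial and is therefore positive almost surely.

Because $f$ is linear in $s_d$, $M_d$ is a positive semidefinite Hermitian form in $s_d$ with trace $M_{d-1}$. Conditionally on $s_1,\dots,s_{d-1}$, the ratio $\xi_d=M_d/M_{d-1}$ is thus a variable of the kind in Lemma 1. Let $\Psi_d$ be its conditional log-moment function, and put
$$
I_d(q)=q\Psi_d'(q)-\Psi_d(q).
$$
This function is continuous on $[0,1]$ and vanishes at zero. Let $q_d$ be the smallest $q\in[0,1]$ with $I_d(q)=\kappa$, and let $q_d=1$ if there is none. We claim that
$$
I_d(q_d)\le\kappa,\qquad \Psi_d'(q_d)-I_d(q_d)\ge-E_N(\kappa).
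\tag{10}
$$
The first inequality follows from continuity. For the second there are three cases.

- If $I_d(q_d)=\kappa>0$, its left side is $(\Psi_d(q_d)+(1-q_d)\kappa)/q_d$. Lemma 1(b) and (5) give the bound.
- If no solution exists, its left side is $\Psi_d(1)=0$.
- If $\kappa=0$, its left side is $\lim_{q\downarrow0}\Psi_d(q)/q\ge-E_N(0)$.

Define $\ell_d=\xi_d^{q_d}e^{-\Psi_d(q_d)}$ and $\mathcal L=\prod_d\ell_d$. Each $\ell_d$ has conditional mean one, so $\mathcal L$ is the density of a probability measure $\mathbb Q$. Under $\mathbb Q$, the conditional means of $\log\ell_d$ and $\log(\xi_d/\ell_d)$ are the two left sides in (10). The conditional variance of $\log(\xi_d/\ell_d)$ is $(1-q_d)^2\Psi_d''(q_d)\le v$.

For the variance of $\log\ell_d$, we use
$$
x\log^2x\le(2+\max\{\log x,0\})(x\log x-x+1),\qquad x>0.
$$
With $y=\log x$, this follows from $e^{-y}-1+y\ge y^2/(2+\max\{y,0\})$. Apply it when $x\le b:=(eD)^2$, and use $x\log^2x\le x^2(\log^2b)/b$ when $x>b$. By (10) and Lemma 1(c),
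$$
\mathbb E_{\mathbb Q}[\log^2\ell_d\mid s_1,\dots,s_{d-1}]\le(2+\log b)\kappa+\frac{8\log^2b}{b}\le C\Big(\kappa\log D+\frac1D\Big).
$$

Apply Chebyshev's inequality to the two martingales formed by the centered increments. With $\mathbb Q$-probability at least $1/2$,
$$
\log\mathcal L\le D\kappa+C\sqrt{D\kappa\log D}+C,\qquad
\log\frac{|f|^2}{\mathcal L}\ge-DE_N(\kappa)-C\sqrt D.
\tag{11}
$$
Since
$$
\mathbb E\min\Big\{\frac{|f|^2}t,1\Big\}=\mathbb E_{\mathbb Q}\min\Big\{\frac{|f|^2}{t\mathcal L},\frac1{\mathcal L}\Big\},
\tag{12}
$$
the first assertion follows.

For the second assertion, take every $q_d=1$, so that $\mathcal L=|f|^2$. Under $\mathbb Q$, each $\log\xi_d$ has conditional mean at most $h_N$ and conditional variance at most $v$. Hence $\mathbb Q(|f|^2\le t)\ge3/4$, and (12) is at least $1/(2t)$. ∎

To make this bound uniform, we use two published results.

**(F1)** [18] Suppose membership in a family of sets is decided by one polynomial inequality of degree at most $r$, with $w$ real parameters. Then the family has VC dimension at most $2w\log_2(8er)$.

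**(F2)** [19] Consider $[0,1]$-valued functions of pseudo-dimension at most $V$, and let $0<\mu\le1/2$. Take at least $C\mu^{-1}(V\log(1/\mu)+\log(1/\delta))$ independent samples. With probability at least $1-\delta$, the mean $m$ and empirical mean $\hat m$ of every function satisfy $|m-\hat m|\le(m+\hat m+\mu)/5$. In particular, $m\ge\mu$ implies $\hat m\ge m/2$.

*Proof of Theorem 1.* Every entry of $F-F'$ is a difference $f$ of two single-antenna cascades. It suffices to prove (7) for all such $f$ and then sum over the entries.

These differences form a cone with at most $4DN^2$ real parameters, and $|f(\mathbf s)|^2$ is a polynomial of degree $O(D)$. By (F1), the functions $\min\{|f|^2/t,1\}$ have pseudo-dimension at most $CDN^2\log D$. Let $(t,\mu)$ be a pair from Lemma 2, and suppose that
$$
K\mu\ge CDN^2\log D\,\log(1/\mu).
\tag{13}
$$
By (F2), with probability at least $1-e^{-DN^2}$, all the differences satisfy
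$$
\frac1K\sum_k|f(\mathbf s(k))|^2\ge\frac{t\mu}2\|f\|^2.
\tag{14}
$$

Put $\eta=C_1\sqrt{(\log D)/D}$. Use (9) at the value $\kappa'$ defined by
$$
\sqrt{\kappa'}=\min\{1,\max\{\sqrt\kappa-\eta,0\}\}.
$$
If $\kappa'=0$, then $\mu$ is a constant, and (13) follows from the assumption on $K$. Otherwise,
$$
\log(K/N^2)\ge D\kappa'+2C_1\sqrt{D\kappa'\log D}+C_1^2\log D.
$$
For a large enough universal $C_1$, this gives $K\mu\ge cN^2D^{C_1^2}$. It implies (13), because $\log(1/\mu)\le CD$.

In both cases $t\mu/2\ge e^{-DE_N(\kappa')-C\sqrt{D\log D}}$. If $\kappa'=1$, then $E_N(\kappa')=0$. If $\kappa'<1$, Proposition 1(4) gives $E_N(\kappa')\le E_N(\kappa)+C\eta$. Thus (14) proves (7).

Finally, if $K\ge N^2e^{h_ND+C\sqrt D}$, the second pair in Lemma 2 satisfies (13). For that pair $t\mu/2=1/4$. ∎

## Appendix C: Proof of Theorem 2

We need the bound of [1, Theorem 5] in expectation and for approximate minimizers, so we include a short derivation.

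Let $\mathbb D$ be the cone of arrays $\big((F'-F'')(\mathbf s(k))\big)_{k\in[K]}$ with $F',F''\in\mathbb B$, regarded as real vectors. It is the image of a polynomial map of degree $D+1$ in $4p$ real variables. By (F1), the half-spaces $\{g:\langle g,x\rangle>0\}$ with $x\in\mathbb D$ have VC dimension at most $V=Cp\log D$.

For unit vectors $x$ and $x'$, the standard Gaussian measure of the symmetric difference of their half-spaces is their angle divided by $\pi$. This is at least $\|x-x'\|_2/\pi$. A class of VC dimension at most $V$ has $L^2$ covering numbers at most $(2/\epsilon)^{CV}$ under every probability measure [20, Theorem 8.3.18]. The unit vectors of $\mathbb D$ therefore have Euclidean covering numbers at most $(C/\epsilon)^{CV}$.

Let $g$ be a standard Gaussian vector, and put
$$
\omega=\sup_{x\in\mathbb D,\ \|x\|_2=1}\langle g,x\rangle.
$$
Dudley's inequality and Gaussian concentration [20] give $\mathbb E\omega^2\le Cp\log D$.

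Write the noise as $\sigma g/\sqrt2$, and let $\Delta\in\mathbb D$ be the array of samples of $\widehat F-F$. Comparing the objective at $\widehat F$ and at $F$ gives
$$
\|\Delta\|_2^2\le\sqrt2\,\sigma\omega\|\Delta\|_2+\sigma^2.
$$
Hence $K^{-1}\mathbb E\|\Delta\|_2^2\le CR_0\log D$. Applying (7) proves both assertions. ∎

## Appendix D: Proof of Theorem 3

Fix a unit vector $a$ and $q\in(0,1]$. Let $u$ be obtained by multiplying the entries of $a$ by independent uniform phases. For every $s$ with $|s(n)|\le1$,
$$
\mathbb E|u^\top s|^{2q}\le e^{\Lambda_a(q)}.
\tag{15}
$$
Indeed, $z\mapsto|\alpha z+\beta|^{2q}$ is subharmonic, so its circular means are nondecreasing in the radius. We may therefore raise each $|s(n)|$ to one, and then equality holds.

Average over independent copies of $u$. This shows that there are unit vectors $u_3,\dots,u_{D-1}$ for which the weights $w_k=\prod_{d=3}^{D-1}|u_d^\top s_d(k)|^2$ satisfy
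$$
\sum_kw_k^q\le Ke^{(D-3)\Lambda_a(q)}.
$$
For $B\in\mathbb C^{N\times N}$ put
$$
f_B(\mathbf s)=(s_2^\top Bs_1)\prod_{d=3}^{D-1}u_d^\top s_d,\qquad\text{so that }\|f_B\|=\|B\|_F.
$$
Let $G$ be the $N^2\times N^2$ matrix of the Hermitian form $B\mapsto\sum_k|f_B(\mathbf s(k))|^2$. It is a sum of positive semidefinite matrices $G_k$ of rank at most one, with $\operatorname{tr}G_k\le N^2w_k$.

For positive semidefinite matrices and $0<q\le1$, one has $\operatorname{tr}(\sum_kG_k)^q\le\sum_k\operatorname{tr}G_k^q$ [21]. Therefore
$$
\Big(\frac{\operatorname{tr}G^q}{N^2}\Big)^{1/q}\le N^2\Big(\frac K{N^2}e^{(D-3)\Lambda_a(q)}\Big)^{1/q}
\le8K\exp\Big(D\,\frac{\Lambda_a(q)+(1-q)\kappa}q\Big)=:\tau.
$$
The last step uses $-\Lambda_a(q)/q\le E_N(0)=\log2$. The harmonic mean and the minimum of the eigenvalues of $G$ are at most their power mean of order $q$. Thus
$$
\operatorname{tr}G^{-1}\ge N^2/\tau,\qquad\lambda_{\min}(G)\le\tau,
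\tag{16}
$$
where the trace is infinite if $G$ is singular.

A Gaussian linear model with Gram matrix $H$ and an unrestricted parameter has minimax squared error $\sigma^2\operatorname{tr}H^{-1}$. We apply this to two linear subspaces of $\mathbb B$. Projecting an estimate onto either subspace can only reduce its error for channels in that subspace.

*First subspace.* Consider $F=f_B(\mathbf s)\,s_D(1)\,e_1e_1^\top$ with $B$ free. These channels have $B_1=B$, and all their other links have rank one. Their Gram matrix is at most $G$. By (16), the minimax error is at least $\sigma^2N^2/\tau$.

*Second subspace.* By (16), fix $B$ with $\|B\|_F=1$ and $\sum_k|f_B(\mathbf s(k))|^2\le\tau$. Consider $F=f_B(\mathbf s)\,B_Ds_De_1^\top$ with $B_D$ free. Each of the $N_r$ rows of $B_D$ is an $N$-dimensional regression whose Gram matrix $H$ has trace at most $N\tau$. Hence $\operatorname{tr}H^{-1}\ge N/\tau$, and the minimax error is at least $\sigma^2NN_r/\tau$.

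Transposing the cascade gives the bound $\sigma^2NN_t/\tau$ as well. Taking the largest of the three bounds, and then the supremum over $a$ and $q$, proves the inequality.

By Fatou's lemma, the risk of any estimator is lower semicontinuous in $(B_0,\dots,B_D)$. Its supremum is therefore unchanged on the dense set of full-rank matrices. ∎

## Appendix E: Proof of Theorem 4

We show that the first assertion of Lemma 2 holds with $E_a$ in place of $E_N$ for every normalized entry of a difference of two channels in $\mathbb B_a$. Appendices B and C then apply to least squares over $\mathbb B_a$.

After scaling, and exchanging the two channels if necessary, a nonzero entry has the form
$$
h=f-\beta\prod_d\tilde u_d^\top s_d,\qquad f=\prod_du_d^\top s_d,\qquad|\beta|\le1.
$$
By absorbing phases into $\beta$, assume that $u_d^{\mathrm H}\tilde u_d\ge0$ for every $d$.

Apply the construction of Lemma 2 to $f$. Here $\Psi_d=\Lambda_a$, so $\mathbb Q$ is a product measure and (11) holds with $E_a$. It suffices to prove that
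$$
\mathbb Q\big(|h/f|\ge cD^{-6}\|h\|\big)\ge3/4.
\tag{17}
$$
Indeed, this event and (11) then hold together with probability at least $1/4$. We can use (12) for $h/\|h\|$ and absorb the factor $c^2D^{-12}$ into $t$.

By Lemma 1 and Cauchy–Schwarz, every unit vector $w$ satisfies
$$
\mathbb Q(|w^\top s_d|^2\le\epsilon)\le C\epsilon^{1/8},\qquad\mathbb E_{\mathbb Q}|w^\top s_d|^2\le4.
\tag{18}
$$
Put $r_d=\tilde u_d^\top s_d/(u_d^\top s_d)$, so that $h/f=1-\beta\prod_dr_d$. Let $\delta=\max_d\|u_d-\tilde u_d\|_2$, and let $c_1$ be a small universal constant.

*Case 1: $\delta\le c_1D^{-6}\|h\|$.* Telescoping gives $\|h\|\le|1-\beta|+D\delta$, so $|1-\beta|\ge\|h\|/2$. By (18) and a union bound, with probability at least $3/4$ every $d$ satisfies
$$
|u_d^\top s_d|^2\ge cD^{-8},\qquad|(\tilde u_d-u_d)^\top s_d|^2\le CD\delta^2.
$$
On this event, $\sum_d|r_d-1|\le CD^6\delta\le\|h\|/8\le1/4$, because $\|h\|\le2$. Hence $|\prod_dr_d-1|\le\|h\|/4$, and $|h/f|\ge\|h\|/4$.

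*Case 2: $\delta>c_1D^{-6}\|h\|$.* Choose $d$ attaining $\delta$, and condition on all the other surfaces. Then
$$
\frac hf=\frac{(u_d-\beta'\tilde u_d)^\top s_d}{u_d^\top s_d}
$$
for a fixed scalar $\beta'$. The distance from $u_d$ to the line $\mathbb C\tilde u_d$ is at least $\delta/\sqrt2$. By (18), $|h/f|\ge c\delta$ with probability at least $3/4$.

This proves (17) in both cases. ∎

## Appendix F: Proof of Theorem 5

The first inequality holds because $\mathbb B_a\subset\mathbb B$. For the second, fix a training policy and $q\in(0,1]$. Consider the channels
$$
F_u(\mathbf s)=\alpha\,e_1e_1^\top\prod_{d=1}^Du_d^\top s_d,\qquad
\alpha^2=\sigma^2\big(2Ke^{D\Lambda_a(q)}\big)^{-1/q},
$$
where the $u_d$ are independent random vectors as in (15). Put
$$
\mathcal E_k=\sigma^{-2}\sum_{j\le k}\|F_u(\mathbf s(j))\|_F^2.
$$

Let $\mathbb P_0$ be the law of the experiment when the true channel is zero. Under $\mathbb P_0$, the configurations are independent of $u$. Subadditivity of $x^q$ and (15) give $\mathbb E_u\mathbb E_0\mathcal E_K^q\le1/2$. We can therefore fix $u$ such that $\mathbb P_0(\mathcal E_K\le1)\ge1/2$.

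Let $\mathbb P_u$ be the law under $F_u$. The policy cancels from the likelihood ratio, so
$$
\log\frac{d\mathbb P_u}{d\mathbb P_0}=\sum_k\zeta_k-\mathcal E_K.
$$
Under $\mathbb P_0$, the $\zeta_k$ are martingale differences with conditional variances $2(\mathcal E_k-\mathcal E_{k-1})$.

The value $\mathcal E_k$ is determined before the noise of block $k$. Hence $\sum_k\zeta_k\mathbf 1\{\mathcal E_k\le1\}$ has mean zero and variance at most $2$. By Chebyshev's inequality,
$$
\mathbb P_0\Big(\frac{d\mathbb P_u}{d\mathbb P_0}\ge e^{-4}\Big)\ge\frac12-\frac29>\frac14.
$$
It follows that $\int\min\{d\mathbb P_0,d\mathbb P_u\}\ge e^{-4}/4$.

Every estimate satisfies $\|\widehat F\|^2+\|\widehat F-F_u\|^2\ge\alpha^2/2$. Its risk at one of the two channels $0,F_u\in\mathbb B_a$ is thus at least $e^{-4}\alpha^2/16$. Finally,
$$
\alpha^2=\frac{\sigma^2}{2K}\exp\Big(D\,\frac{-\Lambda_a(q)-(1-q)\tilde\kappa}q\Big),
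$$
and taking the supremum over $q$ completes the proof. ∎
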